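# Range of Validity of the Weak-Correlation Diagrammatics in Simple Liquids and Unbounded Spin Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse problem for a simple liquid is governed by an effective potential $\Gamma$, whose weak-correlation expansion consists of ring, watermelon and two-particle irreducible diagrams. We ask whether these diagrams actually compute $\Gamma$. We work in infinite volume, at any density $\rho$ and in any dimension, with pair distribution function $1+\varepsilon h$, where $h$ is continuous with integrable power-law decay and $\varepsilon\downarrow0$. If $-h$ is a superstable potential, the series is Borel summable to $\Gamma$. If $-h$ is unstable, its very first term is wrong. In all cases $\Gamma=\frac14\rho^2\varepsilon^2\,\mathrm{dist}_{L^2}(h,\mathcal C)^2+o(\varepsilon^2)$, where $\mathcal C$ is the cone of completely positive functions. For compactly supported $h$ and an integer $p\ge3$, bounding the $p$-th moment of the local particle number in the entropy problem restores the series through order $\varepsilon^{p-1}$. For unstable $-h$, the remaining error is exactly of order $\varepsilon^{p-1}/\ln^{p-2}(1/\varepsilon)$. We also find the true second order for finitely many unbounded spins with exponential moments.

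## 1. Motivations

Suppose that the averages and pair correlations of a many-body system are known, and that the correlations are weak. The couplings that best account for them maximize a likelihood, and the value of this supremum is the effective potential $\Gamma$. Kühn and van Wijland [1] expand $\Gamma$ in the correlations around an arbitrary noninteracting theory. Their rules contain the Sessak–Monasson expansion for Ising spins [2] and the Morita–Hiroike expansion for liquids [3], and have since been extended to fixed variances [4].

Each diagram sees only finitely many cumulants of the reference theory, whereas the supremum also sees its tails. On a finite state space this makes no difference, and such expansions converge near the origin [5]. In an ideal gas, however, any number of particles can gather in one place. For which data do the diagrams then describe $\Gamma$? What is $\Gamma$ for the other data, and what do the diagrams describe there?

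Rigorous work on the inverse problem for liquids includes realizability at low density [6], the existence of a potential for dilute hard-core systems [7], and an inversion formula in terms of correlation functions [8]. For the direct problem, Wagner proved Borel summability of the high-temperature expansion [9].

The mechanism we shall meet also has precedents. Maximum-entropy problems can lose a constraint to a vanishing mass at infinity [10], and third-moment bounds are used against such losses in the realizability problem [11]. A Poisson process produces an excess of close pairs by forming one dense cluster [12]. Projections onto cones appear in statistics when a parameter lies on the boundary of its domain [13]. To our knowledge, none of these works determines the weak-correlation behaviour of $\Gamma$ or compares it with the diagrammatic series.

Sections 2 and 3 define the functional and its series. Section 4 identifies them when $-h$ is superstable. Section 5 treats arbitrary correlations, first at second order and then at all orders. Section 6 translates the second-order result to spins. Two constructions of point processes are deferred to the appendix.

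## 2. The second Legendre transform of a liquid

Fix $d\ge1$ and $\rho>0$, and let $\pi$ be the Poisson process of density $\rho$ in $\mathbb R^d$. A finite configuration has $N$ particles and energy $U_w=\sum_{i<j}w(x_i-x_j)$. For real $\nu$ and real, even, integrable $w$, put
$$W(\nu,w)=\limsup_{L\to\infty}L^{-d}\ln \mathbb E_\pi\, e^{\nu N-U_w}\in(-\infty,\infty],$$
where the particles are those in $\Lambda=[0,L)^d$. The interacting part of the effective potential, per unit volume, is
$$\Gamma[h]=\sup_{\nu,w}\Phi(\nu,w;h),\qquad \Phi(\nu,w;h)=\rho\nu-\frac{\rho^2}2\int w(1+h)-W(\nu,w).\tag{1}$$

We shall also use its maximum-entropy counterpart. A stationary point process $P$, not necessarily ergodic, *realizes* $h$ if it has density $\rho$ and pair density $\rho^2(1+h(x-y))$. With $H$ denoting relative entropy, set
$$I(P)=\lim_{L\to\infty}L^{-d}H(P_\Lambda|\pi_\Lambda),\qquad \bar\Gamma[h]=\inf\{I(P):P\text{ realizes }h\}.$$
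By superadditivity the limit is also a supremum. Hence $I$ is convex under countable mixtures, and $\bar\Gamma$ is convex. The entropy inequality
$$H(P_\Lambda|\pi_\Lambda)\ge \mathbb E_PV-\ln \mathbb E_\pi e^V,\tag{2}$$
applied to $V=\nu N-U_w$, gives $\Gamma[h]\le\bar\Gamma[h]$ for bounded $h$.

Fix $\alpha>d$ and let $q(x)=(1+|x|)^{-\alpha}$. Let $X$ be the space of real, even, continuous functions with $\|u\|=\sup|u|/q<\infty$. We write $\langle u,v\rangle=\int uv$ and $(f\star f)(x)=\int f(y)f(x+y)\,dy$. A *profile* is a continuous, compactly supported probability density. The letter $C$ denotes constants that may change from line to line.

A potential is *stable* if $U_w\ge-CN$ for all configurations. For $w\in X$,
$$w\text{ is stable}\iff\langle w,f\star f\rangle\ge0\text{ for all profiles }f\iff U_w\ge-\tfrac12w(0)N.\tag{3}$$
This is classical [14]. The first condition implies the second on drawing $N\to\infty$ independent points from $f$. The second implies the third on letting $f$ approach $N^{-1}\sum_i\delta_{x_i}$.

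We call $w$ *superstable* if $w-\delta q$ is stable for some $\delta>0$. For example, $w\ge0$ with $w(0)>0$ is superstable. Indeed, $\sum_{i,j}w(x_i-x_j)$ and $\sum_{i,j}q(x_i-x_j)$ are both comparable to the sum of squared occupation numbers of small cubes.

## 3. Effective potential as a formal series

### 3.1 The Mayer series on the cone of stable potentials

Let $u_n$ be the sum, over connected graphs on $n$ points, of $\prod_{ij}(e^{-w_{ij}}-1)$, where $w_{ij}=w(x_i-x_j)$. With $z=\rho e^\nu$, consider
$$W=-\rho+\sum_{n\ge1}\frac{z^n}{n!}\int u_n(0,x_2,\dots,x_n),\qquad R=\partial_\nu W,$$
$$T(x)=\sum_{n\ge2}\frac{z^n}{(n-2)!}\int u_n(0,x,x_3,\dots,x_n).$$
Order by order in $z$, one has $\delta W/\delta w=-\frac12(R^2+T)$. We allow complex $\eta=(\nu,w)\in\mathbb C\times X_{\mathbb C}$, with the maximum norm, and work on the convex set
$$\mathcal D=\{\eta:\ \|\eta\|\le r,\ \operatorname{Re}w\text{ is stable}\}.$$

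**Lemma 1.** *For small $r$, the series $W,R,T$ and all their termwise derivatives converge uniformly on $\mathcal D$, with $T$ taking values in $X_{\mathbb C}$. Their $k$-th derivatives have norm at most $C^{k+1}(k!)^2$.*

*Proof.* The Brydges–Federbush identity [15] states that
$$u_n=\sum_{\text{trees }\tau}\ \prod_{ij\in\tau}(-w_{ij})\int d\mu_\tau(s)\,e^{-\sum_{i<j}s_{ij}w_{ij}}.$$
Here $\mu_\tau$ is a probability measure independent of $w$. It is carried by convex combinations of the matrices $\mathbf 1\{i,j\text{ in the same block}\}$ of partitions of the $n$ points. For $r\le1$, (3) therefore bounds the exponential by $e^{n/2}$.

Choose $b\ge1$ with $\int q\le b$ and $q*q\le bq$. A tree of factors $q$ integrates to at most $b^{n-1}$ with one point fixed, and to at most $b^{n-1}q(x)$ with points fixed at $0$ and $x$. There are $n^{n-2}$ trees.

A derivative in a unit direction acts on $z^n$, on an edge of the tree, or on the exponential. It thus costs at most a factor $n+n/r+n^2/2\le3n^2/r$. The $k$-th derivative of the $n$-th term is therefore bounded by
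$$(e^3\rho)^n(rb)^{n-1}(3n^2/r)^k.$$
Take $e^3\rho rb\le e^{-1}$ and use $\sum_ne^{-n}n^{2k}\le C^{k+1}(k!)^2$. ∎

Each term is entire in $\eta$. The sums are thus holomorphic in the interior of $\mathcal D$, and Taylor's formula holds on every segment of $\mathcal D$. At the origin,
$$W=\rho\nu-\frac{\rho^2}2\int w+\frac\rho2\Big(\nu-\rho\int w\Big)^2+\frac{\rho^2}4\int w^2+O(\|\eta\|^3).\tag{4}$$

After decreasing $r$, real points of $\mathcal D$ lie in the classical convergence region [14, §§4.2–4.4], where the following facts hold. The series $W$ equals the function $W$ of Section 2, with a true limit. The $n$-point functions of the Gibbs measures in cubes are bounded by $C^n$. As the distance to the boundary grows, they converge uniformly to those of a stationary process with density $R$ and pair density $R^2+T$.

### 3.2 The diagrams

The stationarity conditions for $\Phi(\eta;\varepsilon h)$ are
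$$\Psi(\eta):=\big(R/\rho-1,\,-T/\rho^2\big)=\varepsilon\,(0,-h).\tag{5}$$
The derivative $J_0=D\Psi(0)$ maps $(\nu,w)$ to $(\nu-\rho\int w,\,w)$ and is invertible. Hence (5) has a unique solution as a formal power series in $\varepsilon$ without constant term.

Inserting this solution into $\Phi$ defines a formal series. The result of [1, 3] is that it equals
$$\begin{aligned}\sum_{k\ge2}a_k(h)\varepsilon^k={}&\rho^2\sum_{n\ge2}\frac{(-\varepsilon)^n}{2n(n-1)}\int h^n+\sum_{n\ge3}\frac{(-\rho\varepsilon)^n}{2n}\,h^{*n}(0)\\&-\sum_{n\ge4}\frac{\rho^n}{n!}\sum_{G}\int\prod_{ij\in G}\varepsilon h(x_i-x_j).\end{aligned}\tag{6}$$
Here $G$ runs over simple 3-connected graphs on $n$ labelled points, and $x_1=0$. The three sums are the watermelons, the rings and the two-particle irreducible diagrams. Each $a_k$ is a continuous homogeneous polynomial on $X$, and $a_2(h)=\frac14\rho^2\|h\|_2^2$. We write $S_m(h)=\sum_{k=2}^ma_k(h)\varepsilon^k$.

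## 4. Recovering the series in the superstable case

**Theorem 1.** *Let $h\in X$ with $-h$ superstable. Then (6) is Borel summable, and for small $\varepsilon>0$ its Borel sum equals both $\Gamma[\varepsilon h]$ and $\bar\Gamma[\varepsilon h]$. If moreover $h\le0$, the radius of convergence of (6) is zero.*

*Proof.* **Solving the equations of state.** Let $\eta_*=J_0^{-1}(0,-h)$, and take $\varepsilon$ in the disc $\operatorname{Re}(1/\varepsilon)>1/\varepsilon_0$. Equation (5) says that $\eta$ is a fixed point of
$$\eta\mapsto\varepsilon\eta_*-J_0^{-1}(\Psi(\eta)-J_0\eta).$$
On $\mathcal D$ the last term has norm at most $C\|\eta\|^2$, and its derivative has norm at most $C\|\eta\|$. Put $K_0=C(\|\eta_*\|+1)^2$ and consider the ball $\|\eta-\varepsilon\eta_*\|\le K_0|\varepsilon|^2$. In it, $w=-\varepsilon h+v$ with $\|v\|\le K_0|\varepsilon|^2$, and
$$\operatorname{Re}w=(\operatorname{Re}\varepsilon)(-h-\delta q)+\big(\delta q\operatorname{Re}\varepsilon+\operatorname{Re}v\big).$$
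The first term is stable. Since $\operatorname{Re}\varepsilon>|\varepsilon|^2/\varepsilon_0$, the second is nonnegative for small $\varepsilon_0$, even on the ball of twice the radius.

For small $\varepsilon_0$ the ball therefore lies in the interior of $\mathcal D$, and the map sends it into itself with Lipschitz constant at most $1/2$. The iterates starting from $\varepsilon\eta_*$ are holomorphic in $\varepsilon$ and converge uniformly. Their limit $\eta(\varepsilon)$ is holomorphic in the disc, and real for real $\varepsilon$.

**Bounding the derivatives.** At any point of the disc, $J=D\Psi(\eta(\varepsilon))$ has a uniformly bounded inverse. The Taylor coefficients $\eta_k$ at this point satisfy $J\eta_1=(0,-h)$ and, for $k\ge2$,
$$J\eta_k=-\sum_{m=2}^k\ \sum_{\substack{k_1+\dots+k_m=k\\k_i\ge1}}\frac1{m!}D^m\Psi[\eta_{k_1},\dots,\eta_{k_m}].\tag{7}$$
We estimate them as in the implicit function theorem for Gevrey classes [16]. Iterating (7) gives a sum over plane rooted trees with $k$ leaves, in which every inner vertex $v$ has $m_v\ge2$ children. There are at most $16^k$ such trees.

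By Lemma 1, a vertex costs at most $C^{m_v+1}m_v!$. Since $\sum_v(m_v-1)=k-1$ and $i!\,j!\le(i+j-1)!$, we have $\prod_vm_v!\le k!$. Thus $\|\eta_k\|\le C^kk!$.

Let $\gamma(\varepsilon)=\Phi(\eta(\varepsilon);\varepsilon h)$. By stationarity, $\gamma'=-\frac12\rho^2\langle w(\varepsilon),h\rangle$, so $|\gamma^{(k)}|\le C^{k+1}(k!)^2$. As $\varepsilon\to0$, (7) becomes the recursion for the formal solution. Taylor's formula on the segment $[0,\varepsilon]$ then yields
$$|\gamma(\varepsilon)-S_{k-1}(h)|\le C^{k+1}k!\,|\varepsilon|^k$$
throughout the disc.

By the Nevanlinna–Sokal theorem [17], a function holomorphic in such a disc with these remainder bounds is the Borel sum of its series. That is, $B(t)=\sum a_kt^k/k!$ converges near $0$, continues along the positive axis, and satisfies $\gamma(\varepsilon)=\varepsilon^{-1}\int_0^\infty e^{-t/\varepsilon}B(t)\,dt$.

**Identifying the sum.** For real $\varepsilon$, let $G_L$ be the Gibbs measure in $\Lambda$ with parameters $\eta(\varepsilon)$, and let $P$ be its stationary limit. By (5), $P$ realizes $\varepsilon h$. Moreover,
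$$H(G_L|\pi_\Lambda)=\mathbb E_{G_L}(\nu N-U_w)-\ln\mathbb E_\pi e^{\nu N-U_w}=L^d(\gamma+o(1)).$$
Cut $\Lambda$ into cubes of a fixed side. Far from the boundary, the laws of $G_L$ in these cubes converge to that of $P$. Superadditivity and lower semicontinuity of $H$ give $I(P)\le\gamma$. Hence $\gamma\le\Gamma\le\bar\Gamma\le I(P)\le\gamma$.

**Divergence.** Let $h\le0$, and note that superstability forces $h(0)<0$. All 3-connected graphs with $4n$ edges contribute to $a_{4n}$ with the same sign. Adding $2n+2$ edges to a fixed wheel on $n$ points gives at least $(n/C)^{2n}$ of them for large $n$, each with integral at least $C^{-n}$. After division by $n!$, their contribution is at least $(n/C)^n$ in modulus. The ring and the watermelon are only $O(C^n)$. ∎

## 5. Arbitrary correlations

Let $n_a$ be the number of particles in the cell $Q_a=a+[0,1)^d$, for $a\in\mathbb Z^d$. We use two kinds of trial processes. The first is a gas of large clusters, which carries a large correlation at only logarithmic cost.

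**Lemma 2.** *For a profile $f$ and $t\ge1$, some process realizes $t\,f\star f$ with $I\le\rho\ln(1+t\|f\|_2^2)$ and $\mathbb E\,n_0^p\le C_pt^{p-1}$ for all integers $p\ge1$.*

*Proof.* Draw centres $y_i$ from a Poisson process of density $1/t$. Given the centres, draw a Poisson process of intensity $\ell(x)=\rho t\sum_if(x-y_i)$. Then $\mathbb E\ell=\rho$ and $\mathbb E\,\ell(0)\ell(x)=\rho^2(1+t\,f\star f(x))$.

Convexity of $H$, followed by Jensen's inequality with the weight $\ell/\rho$, gives
$$I\le\mathbb E\,\ell\ln(\ell/\rho)\le\rho\ln(\mathbb E\ell^2/\rho^2).$$
The factorial moments of $n_0$ are the moments of $\int_{Q_0}\ell$, whose $j$-th cumulant lies between $0$ and $\rho^jt^{j-1}$. ∎

The second kind is a small perturbation of $\pi$, constructed in the appendix. Put $\|u\|_*=\sum_a\sup_{Q_a}|u|$.

**Lemma 3.** *Let $u$ be real, even and Borel.*

*(i) If $\|u\|_*\le\delta_0$, some process realizes $u$ with $I\le C\|u\|_*^2$ and $\mathbb Ee^{n_0}\le C$. Here $\delta_0>0$ and $C$ depend only on $\rho$ and $d$.*

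*(ii) If $u$ is bounded with compact support, then $\bar\Gamma[\varepsilon u]\le\frac14\rho^2\|u\|_2^2\,\varepsilon^2+o(\varepsilon^2)$.*

### 5.1 Second order

Let $\mathcal C\subset L^2(\mathbb R^d)$ be the closed convex cone generated by the functions $f\star f$, with $f$ a profile. It is the translation-invariant analogue of the cone of completely positive matrices. Let $c_h$ be the point of $\mathcal C$ nearest to $h$, and set $w_h=c_h-h$. The projection is characterized by
$$\langle w_h,c\rangle\ge0\quad(c\in\mathcal C),\qquad\langle w_h,c_h\rangle=0.\tag{8}$$
By (3), $c_h=0$ exactly when $-h$ is stable.

**Theorem 2.** *For every $h\in X$, as $\varepsilon\downarrow0$, both $\Gamma[\varepsilon h]$ and $\bar\Gamma[\varepsilon h]$ equal*
$$\frac{\rho^2}4\|h-c_h\|_2^2\,\varepsilon^2+o(\varepsilon^2)=\Big(a_2(h)-\frac{\rho^2}4\|c_h\|_2^2\Big)\varepsilon^2+o(\varepsilon^2).\tag{9}$$
*Thus the second-order diagram is correct if and only if $-h$ is stable. Moreover, if $(\nu_\varepsilon,w_\varepsilon)$ attains the supremum defining $\Gamma[\varepsilon h]$ up to $o(\varepsilon^2)$, then $\langle w_\varepsilon/\varepsilon,u\rangle\to\langle w_h,u\rangle$ for every $u\in X$.*

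*Proof.* **Lower bound.** For stable $w\in X$, (4) gives
$$\Gamma[\varepsilon h]\ge\Phi\Big(\varepsilon\rho\!\int\! w,\ \varepsilon w;\ \varepsilon h\Big)=\frac{\rho^2\varepsilon^2}4\big(-2\langle w,h\rangle-\|w\|_2^2\big)+O(\varepsilon^3).$$
By (8), the bracket equals $\|w_h\|_2^2$ at $w=w_h$. It remains to approximate $w_h$ in $L^2$ by stable elements of $X$.

Take $w=(g\star g)\cdot\big(w_h*(\varphi\star\varphi)\big)$. Here $\varphi$ is a profile contracted towards a point, and $g$ is a widely dilated profile, renormalized so that $\|g\|_2=1$. Then $w$ is even, continuous and compactly supported, and it tends to $w_h$ in $L^2$. Its stability follows from (3), (8) and the identities
$$(\varphi\star\varphi)*(f\star f)=(\varphi*f)\star(\varphi*f),\qquad(g\star g)(f\star f)=\int(fg_y)\star(fg_y)\,dy,$$
where $g_y=g(\cdot-y)$.

**Upper bound.** Let $c$ be a finite nonnegative combination of functions $f\star f$, and fix $0<\theta<1$. Write $h-c=u+u'$, where $u$ is the restriction of $h-c$ to a ball so large that $\|u'\|_*\le\theta$. By convexity,
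$$\bar\Gamma[\varepsilon h]\le(1-\theta)\,\bar\Gamma\Big[\frac{\varepsilon u}{1-\theta}\Big]+(\theta-\varepsilon^3)\,\bar\Gamma\Big[\frac{\varepsilon u'}{\theta-\varepsilon^3}\Big]+\varepsilon^3\,\bar\Gamma\Big[\frac c{\varepsilon^2}\Big].$$
By Lemma 2 and convexity, the last term is $O(\varepsilon^3\ln(1/\varepsilon))$. Lemma 3 bounds the other two, so that
$$\limsup\varepsilon^{-2}\bar\Gamma[\varepsilon h]\le\frac{\rho^2\|h-c\|_2^2}{4(1-\theta)}+C\theta.$$
Letting $\theta\to0$ and $c\to c_h$ proves (9).

**The inferred potential.** For real $s$ and $u\in X$,
$$\Gamma[\varepsilon(h+su)]\ge\Gamma[\varepsilon h]-\tfrac12\rho^2\varepsilon s\langle w_\varepsilon,u\rangle-o(\varepsilon^2).$$
Apply (9) on both sides and use $\mathrm{dist}(h+su,\mathcal C)\le\|su-w_h\|_2$. This gives
$$s\langle w_h-w_\varepsilon/\varepsilon,u\rangle\le\tfrac12s^2\|u\|_2^2+o(1).$$
Let $\varepsilon\to0$, and then let $s\to0$ from either side. ∎

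The failure occurs on an open set of data, which includes every $h$ with $h(0)>0$ or $\int h>0$. On this set the limiting potential $w_h$ differs from the diagrammatic prediction $-h$. It lies exactly at the threshold of collapse: it satisfies the positivity condition in (3), but $\langle w_h-\delta q,c_h\rangle<0$ for every $\delta>0$.

For an explicit example, take $h=f\star f-u$, where $u\in X$ is nonnegative and vanishes on the support of $f\star f$. Then (8) gives $w_h=u$. At leading order, neither $\Gamma$ nor the inferred potential sees the central peak of $h$.

### 5.2 Third and higher orders

We now show that the diagrams describe the liquid from which large clusters have been excluded. For an integer $p\ge3$, fix $K>\mathbb E_\pi n_0^p$ and put
$$\bar\Gamma_p[h]=\inf\{I(P):P\text{ realizes }h,\ \mathbb E_Pn_0^p\le K\}.$$

**Theorem 3.** *Let $h\in X$ have compact support. For small $\varepsilon>0$,*
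$$-C\varepsilon^p\le S_{p-1}(h)-\bar\Gamma_p[\varepsilon h]\le C\,\frac{\varepsilon^{p-1}}{\ln^{p-2}(1/\varepsilon)}.$$
*If $-h$ is unstable, the middle expression is also at least $C^{-1}\varepsilon^{p-1}/\ln^{p-2}(1/\varepsilon)$.*

*If the constraint is replaced by $\mathbb E_Pe^{n_0}\le K$, with $K>\mathbb E_\pi e^{n_0}$, then (6) is the asymptotic expansion of the infimum to all orders, whether or not $-h$ is stable.*

For unstable $-h$, each additional moment therefore buys exactly one more order of the diagrammatics. The theorem rests on the following estimate, which says that only clusters of at least about $\varepsilon^{-1}\ln(1/\varepsilon)$ particles can beat the series.

**Proposition 4.** *Fix $m\ge2$, and let $h$ range over a bounded subset of $X$ with supports in a fixed ball of radius $r_0$ about the origin. The following hold for small $\varepsilon>0$, uniformly in $h$.*

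*(a) Every $P$ realizing $\varepsilon h$ satisfies*
$$I(P)\ge S_m(h)-C\varepsilon^{m+1}-C\varepsilon\,\mathbb E_P\Big[n_0^2\,\mathbf 1\Big\{n_0>\frac{\ln(1/\varepsilon)}{C\varepsilon}\Big\}\Big].$$

*(b) Some $P$ realizing $\varepsilon h$ satisfies $I(P)\le S_m(h)+C\varepsilon^{m+1}$, and $\mathbb E_P\varphi(n_0)\le\mathbb E_\pi\varphi(n_0)+o(1)$ whenever $0\le\varphi(n)\le e^n$.*

We use the standard high-temperature expansion in the following form. Let $\xi_a$, $a\in V$, be finitely many independent variables with arbitrary laws. Let $\mathcal E$ be a sum of complex terms, each depending on one or two variables, with each variable entering at most $k_0$ terms. If all terms are bounded by a small constant depending only on $k_0$, then:

- $\mathbb Ee^{-\mathcal E}$ is nonzero and has a logarithm that is holomorphic in the terms;
- this logarithm is bounded by $C|V|$;
- it changes by at most $C$ when the law of one variable is changed.

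Here $C$ depends only on $k_0$. This is the Kotecký–Preiss theorem [18], with connected sets of terms as polymers.

*Proof of Proposition 4.* **A truncated model.** Let $(\nu_t,w_t)$ be the formal solution of (5), with $t$ in place of $\varepsilon$, cut after order $t^m$. By induction in (7) at $\eta=0$, the coefficient of $t^k$ in $w_t$ is uniformly bounded and supported in the ball of radius $kr_0$.

On a torus of integer side $L>4mr_0$, put $\mathcal E_t=U_{w_t}-\nu_tN$. Let $M=\lceil\varepsilon^{-1/4}\rceil$, and let $\mathcal E_t^M$ be the same energy computed after emptying every cell with $n_a>M$. Each cell interacts with boundedly many others, so
$$|\mathcal E_\varepsilon-\mathcal E_\varepsilon^M|\le C_1\varepsilon\sum_an_a^2\,\mathbf 1\{n_a>M\}.\tag{10}$$

Let $Z=\mathbb E_\pi e^{-\mathcal E_t^M}$. Define $Z_x$ and $Z_{xy}$ in the same way, with particles added at $x$, or at $x$ and $y$, before truncation. Define $\tilde Z$ by adding $\sum_a\zeta(n_a)$ to the exponent, where $\zeta(n)=\frac12n\ln n\,\mathbf 1\{n>M\}$. We claim that at $t=\varepsilon$, uniformly in $L,x,y$,
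$$L^{-d}\ln Z\ \text{ and }\ L^{-d}\ln\tilde Z\ \text{ equal }\ \rho\nu_\varepsilon-\frac{\rho^2}2\int w_\varepsilon(1+\varepsilon h)-S_m(h)+O(\varepsilon^{m+1}),\tag{11}$$
$$Z_x/Z=1+O(\varepsilon^{m+1}),\qquad Z_{xy}/Z=1+\varepsilon h(x-y)+O(\varepsilon^{m+1}),\tag{12}$$
where $x-y$ is taken on the torus.

To prove the claim, take the contents of the cells as the variables $\xi_a$. Adding a particle changes the law of one variable. The factors $e^{\zeta}$ tilt each law and contribute a normalization $(\mathbb E_\pi e^{\zeta(n_0)})^{L^d}$. The terms of $\mathcal E^M_t$ are bounded by $C|t|M^2$.

The four quantities in (11) and (12) are therefore holomorphic and bounded for $|t|\le1/(CM^2)$. Since $\varepsilon M^2=O(\sqrt\varepsilon)$, Cauchy's estimate lets us replace them by their Taylor polynomials of degree $2m+1$, with error $O(\varepsilon^{m+1})$.

The Taylor coefficients of the logarithms are sums of joint cumulants of terms of the energy. Such a cumulant vanishes unless its terms are connected through shared cells. Boundedly many thus contribute per cell, and in the two ratios only those touching the cells of $x$ or $y$ survive. Each term is polynomially bounded in the occupation numbers. For every $j$, the sum $\sum_{n>M}n^je^{\zeta(n)}\rho^n/n!$ decays faster than any power of $M$. Removing the truncation, the tilt and its normalization therefore changes the coefficients by $O(\varepsilon^{m+1})$.

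What remains are the coefficients of the Mayer series $W$, $R/\rho$ and $(R^2+T)/\rho^2$ on the torus, which are bounded uniformly in $L$. Up to order $m$ they equal their values in $\mathbb R^d$, because a connected graph of that order has total length at most $mr_0$ and cannot wind around the torus. The claim now follows from (5) and the definition of $a_k$.

**Proof of (a).** Identify $\Lambda$ with the torus and apply (2) to $V=-\mathcal E^M_\varepsilon+\sum_a\zeta(n_a)$. The expectation of $\mathcal E_\varepsilon$ is fixed by the data, up to a boundary term $O(L^{d-1})$. Using (10) and (11) and letting $L\to\infty$, we obtain
$$I(P)\ge S_m(h)-C\varepsilon^{m+1}+\mathbb E_P\big[(\tfrac12n_0\ln n_0-C_1\varepsilon n_0^2)\,\mathbf 1\{n_0>M\}\big].$$
As $\ln M\ge\frac14\ln(1/\varepsilon)$, the integrand is nonnegative unless $n_0>\ln(1/\varepsilon)/(8C_1\varepsilon)$.

**Proof of (b).** Use the truncated model at the higher order $m'=(d+1)(m+1)$. Put $\sigma=\varepsilon^{m'+1}$ and $L=\lceil\varepsilon^{-m-1}\rceil$. The measure $G=Z^{-1}e^{-\mathcal E^M_\varepsilon}\pi_\Lambda$ has one- and two-point densities $\rho Z_x/Z$ and $\rho^2Z_{xy}/Z$.

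Changing the contents of $2^d$ cells changes $\mathcal E^M_\varepsilon$ by $O(\sqrt\varepsilon)$. Hence the law of $G$ in any unit cube has density $1+O(\sqrt\varepsilon)$ with respect to $\pi$. In particular, the right side of (10) has mean $O(\sigma L^d)$. With (11) and (12), this gives
$$H(G|\pi_\Lambda)=-\mathbb E_G\mathcal E^M_\varepsilon-\ln Z=L^d\big(S_{m'}(h)+O(\sigma)\big).$$

We now make the constraints exact in three steps.

1. Average $G$ over translations of the torus, which does not increase $H$. Then mix it, with weight $O(\sigma)$, with either the empty process or the Poisson process of density $2\rho$, so that its density is exactly $\rho$. This changes the pair density by $O(\sigma)$ and increases $H$ by at most $O(\sigma L^d)$.

2. Tile space with independent copies and shift at random, as in (13) below. The resulting process realizes some $h'$ with $\|h'-\varepsilon h\|_*\le C(\varepsilon/L+\sigma L^d)=O(\varepsilon^{m+1})$. Indeed, the overlap factor in (13) is $1-O(1/L)$ on the support of $h$, is $O(1/L)$ on its periodic images, and vanishes outside $[-L,L]^d$.

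3. Mix, with weight $\theta=C'\varepsilon^{m+1}$, with a process realizing $\varepsilon h+(1-\theta)(\varepsilon h-h')/\theta$. Lemma 3(i) supplies this process when $C'$ is large.

The result realizes $\varepsilon h$ exactly and has $I\le S_m(h)+C\varepsilon^{m+1}$. Outside an event of probability $o(1)$, the cell $Q_0$ lies within a single translate of $G$. On that exceptional event, the conditional mean of $e^{n_0}$ is bounded. This proves the assertion about $\varphi$. ∎

*Proof of Theorem 3.* Take $m=p-1$ in Proposition 4, and use $\mathbb E_P[n_0^2\mathbf 1\{n_0>s\}]\le Ks^{2-p}$. This gives the first two inequalities. Under the exponential constraint, the last term in (a) is smaller than every power of $\varepsilon$, so $m$ can be arbitrary.

Now let $-h$ be unstable. By (3), there is a profile $f$ with $\beta=\langle h,f\star f\rangle>0$. Set
$$t=\frac4{\rho\beta}\,\frac{\ln(1/\varepsilon)}\varepsilon,\qquad\theta=\theta_0t^{1-p},\qquad h_\varepsilon=\frac{h-(\theta t/\varepsilon)f\star f}{1-\theta}.$$
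Since $p\ge3$, we have $\theta t/\varepsilon\to0$, and so $h_\varepsilon\to h$.

Mix the process of Proposition 4(b) for $\varepsilon h_\varepsilon$ with the cluster process of Lemma 2, giving the latter weight $\theta$. The mixture realizes $\varepsilon h$. For a small fixed $\theta_0>0$, it also satisfies $\mathbb En_0^p\le K$. Its entropy $I$ is at most
$$S_{p-1}(h_\varepsilon)+C\varepsilon^p+\theta\rho\ln(1+t\|f\|_2^2).$$
The last term is $(\rho+o(1))\,\theta\ln(1/\varepsilon)$. On the other hand, the variation of $a_2$ gives
$$S_{p-1}(h_\varepsilon)-S_{p-1}(h)=-\big(\tfrac12\rho^2\beta+o(1)\big)\varepsilon\theta t=-(2\rho+o(1))\,\theta\ln(1/\varepsilon).$$
Finally, $\theta\ln(1/\varepsilon)$ is a positive constant times $\varepsilon^{p-1}/\ln^{p-2}(1/\varepsilon)$, which dominates $\varepsilon^p$. ∎

## 6. Translation to unbounded spins

Consider finitely many independent real spins $\psi_x$, with means $\phi_x$ and variances $\kappa_2^x>0$. Assume that $\mathbb Ee^{t|\psi_x|}<\infty$ for some $t>0$. With $\chi_x=\psi_x-\phi_x$, the interacting part of the effective potential of [1] is
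$$\Gamma^{\rm int}[\Delta]=\sup_{j,K}\Big\{\sum_{x<y}K_{xy}\Delta_{xy}-\ln\mathbb E\,e^{\sum_xj_x\chi_x+\sum_{x<y}K_{xy}\chi_x\chi_y}\Big\}.$$
Let $\mathcal K_{xy}$ be the set of real $s$ such that $\mathbb Ee^{ts\chi_x\chi_y}<\infty$ for some $t>0$. It is either $\mathbb R$, a closed half-line, or $\{0\}$.

**Proposition 5.** *As $\varepsilon\downarrow0$,*
$$\Gamma^{\rm int}[\varepsilon\Delta]=\frac{\varepsilon^2}2\sum_{x<y}\frac{\Delta_{xy}^2}{\kappa_2^x\kappa_2^y}\,\mathbf 1\{\Delta_{xy}\in\mathcal K_{xy}\}+o(\varepsilon^2).$$

*Proof.* Write $\vartheta=(j,K)$ and let $W(\vartheta)$ be the logarithm above. The variables $\chi_x$ and $\chi_x\chi_y$ are centred. Their covariance matrix $\Sigma$ is diagonal, with entries $\kappa_2^x$ and $\kappa_2^x\kappa_2^y$. Let $\mathcal K$ be the cone on which every $K_{xy}$ lies in $\mathcal K_{xy}$.

If $W(\vartheta)<\infty$, Fubini's theorem gives $\mathbb Ee^{K_{xy}\chi_x\chi_y+a\chi_x+b\chi_y}<\infty$ for some $a,b$. The Cauchy–Schwarz inequality then shows that $\vartheta\in\mathcal K$. Conversely, for $\vartheta\in\mathcal K$, Hölder's inequality makes $W(\varepsilon\vartheta)$ finite for small $\varepsilon$. Dominated convergence then gives $W(\varepsilon\vartheta)=\frac12\varepsilon^2\vartheta^{\rm T}\Sigma\vartheta+o(\varepsilon^2)$.

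Fatou's lemma and compactness of the unit sphere give $W(\vartheta)\ge(\frac12-o(1))\,\vartheta^{\rm T}\Sigma\vartheta$ as $\vartheta\to0$. By convexity, $W(\vartheta)\ge|\vartheta|/C$ outside any fixed ball about the origin. For small $\varepsilon$, only that ball contributes to the supremum. Therefore
$$\varepsilon^{-2}\,\Gamma^{\rm int}[\varepsilon\Delta]\to\sup_{\vartheta\in\mathcal K}\Big(\sum_{x<y}K_{xy}\Delta_{xy}-\tfrac12\vartheta^{\rm T}\Sigma\vartheta\Big),$$
which is evaluated one coordinate at a time. ∎

For bounded or Gaussian spins every indicator equals one, and we recover the second-order diagram of [1]. For Poisson counts, $\mathcal K_{xy}=(-\infty,0]$, so only negative correlations contribute at this order. For two-sided exponential spins, $\mathcal K_{xy}=\{0\}$, and $\Gamma^{\rm int}$ vanishes identically although its diagrams do not.

## 7. Outlook

For weak correlations of finite range, the diagrams give the entropy of a liquid in which dense clusters are forbidden. The unrestricted Legendre transform allows such clusters. It assigns to them the projection of the correlation onto the completely positive cone, and charges only for the remainder. The two agree to all orders when $-h$ is superstable, and disagree at leading order when $-h$ is unstable. Applying the expansion to unbounded data, such as spike counts, thus involves an assumption about higher moments, which Theorem 3 makes quantitative for liquids.

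When $-h$ is stable but not superstable, we have determined $\Gamma$ only to second order. For unstable $-h$, we have not found the term that follows (9), nor decided in general whether the supremum in (1) is attained. Data with a hard core lie outside the weak-correlation scaling considered here.

## 8. Appendix

### 8.1 From a finite region to a stationary process

Suppose that translates of a bounded set $D$ tile $\mathbb R^d$ periodically. Let $G$ be a process in $D$ with density $\rho$ and pair density $\rho^2(1+k(x-y))$. Put independent copies of $G$ in the tiles, and shift the whole configuration uniformly over a period.

Two points are correlated only when they fall in the same tile. The resulting stationary process therefore realizes
$$k(x)\,\omega_D(x),\qquad\text{where }\ \omega_D(x)=\frac{|D\cap(D+x)|}{|D|}.\tag{13}$$
Convexity and additivity of $H$ give $I\le H(G|\pi_D)/|D|$.

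### 8.2 Proof of Lemma 3

For a function $F$ of the configuration in $D$, let $m_j(x_1,\dots,x_j)$ be its mean under $\pi_D$ after particles are added at $x_1,\dots,x_j$. The $j$-point density of $(1+F)\pi_D$ is $\rho^j(1+m_j)$. We thus seek $F\ge-1$ with
$$(m_0,m_1,m_2)=(0,0,k(x_1-x_2)).\tag{14}$$
If $F$ vanishes for $N>2$ and has components $F_0,F_1,F_2$, then
$$e^{\rho|D|}m_2=F_2,\qquad e^{\rho|D|}m_1=F_1+\rho\int F_2,\qquad e^{\rho|D|}m_0=F_0+\rho\int F_1+\frac{\rho^2}2\iint F_2.$$
This system is triangular. Any bounded triple $(m_0,m_1,m_2)$ with $m_2$ symmetric is therefore attained, with $\sup|F|\le C\max_j\sup|m_j|$. The constant depends only on an upper bound for $\rho|D|$.

**(i)** We may assume $u\ne0$. Put $s_a=\sup_{Q_a}|u|$ and $s=\|u\|_*$. Omitting cells with $s_a=0$, write
$$u=\sum_a\frac{s_a}s\,v_a,\qquad v_a=\frac s{2s_a}\,u\,(\mathbf 1_{Q_a}+\mathbf 1_{-Q_a}).$$
Each $v_a$ is even and bounded by $s$. By mixing, it suffices to realize each of them with uniform bounds.

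Choose $e\in\mathbb Z^d$ with $|a-4e|_\infty\le2$, and let $D=[0,4)^d\cup([0,4)^d+4e)$. This set tiles space periodically. Indeed, if $e_i\ne0$, pair the cubes indexed by $y$ and $y+e$ whenever $\lfloor y_i/|e_i|\rfloor$ is even.

On $\pm Q_a$ we have $|D\cap(D+x)|\ge1$. Thus $k=v_a/\omega_D$, extended by zero, is bounded by $2\cdot4^ds$. For small $\delta_0$ we can solve (14) with $|F|\le Cs\le1$. Then
$$H((1+F)\pi_D|\pi_D)\le\mathbb E_\pi F^2\le Cs^2,$$
and (13) gives the required process. A unit cube meets at most $2^d$ tiles, each having density at most $2$ with respect to $\pi$. This bounds $\mathbb Ee^{n_0}$.

**(ii)** Let $D$ be a cube so large that $\omega_D\ge1/2$ on the support of $u$, and put $k=u/\omega_D$. The function
$$F^0=\sum_{i<j}k(x_i-x_j)-\rho\sum_i\int_Dk(x_i-y)\,dy+\frac{\rho^2}2\iint_{D^2}k(x-y)\,dx\,dy$$
satisfies (14), and
$$\mathbb E_\pi(F^0)^2=\frac{\rho^2}2|D|\int\frac{u^2}{\omega_D}.$$
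As $M\to\infty$, the triple $(m_0,m_1,m_2)$ of $F^0\mathbf 1\{N\le M\}$ converges uniformly to (14). Correcting the difference on $\{N\le2\}$ gives a bounded $F$ that satisfies (14) exactly and is arbitrarily close to $F^0$ in $L^2(\pi_D)$.

For this $F$,
$$H((1+\varepsilon F)\pi_D|\pi_D)=\tfrac12\varepsilon^2\,\mathbb E_\pi F^2+O(\varepsilon^3).$$
Apply (13). Then let $\varepsilon\to0$, $M\to\infty$ and $D\uparrow\mathbb R^d$, in this order. ∎

## References

[1] T. Kühn and F. van Wijland, *Diagrammatics for the inverse problem in spin systems and simple liquids*, arXiv:2207.11302.

[2] V. Sessak and R. Monasson, J. Phys. A **42** (2009) 055001.

[3] T. Morita and K. Hiroike, Prog. Theor. Phys. **25** (1961) 537.

[4] T. Kühn, *Diagrammatics of free energies with fixed variance for high-dimensional data*, arXiv:2504.03631.

[5] T. M. Schlank, R. J. Tessler and A. Netser Zernik, *Exact maximum-entropy estimation with Feynman diagrams*, arXiv:1512.00752.

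[6] T. Kuna, J. L. Lebowitz and E. R. Speer, J. Stat. Phys. **129** (2007) 417.

[7] L. Koralov, J. Math. Phys. **48** (2007) 053301.

[8] F. Frommer, T. Kuna and D. Tsagkarogiannis, *An inversion formula for the 2-body interaction given the correlation functions*, arXiv:2604.14681.

[9] W. Wagner, Commun. Math. Phys. **82** (1981) 183.

[10] M. Junk, J. Stat. Phys. **93** (1998) 1143.

[11] T. Kuna, J. L. Lebowitz and E. R. Speer, Ann. Appl. Probab. **21** (2011) 1253.

[12] S. Chatterjee and M. Harel, Ann. Probab. **48** (2020) 574.

[13] H. Chernoff, Ann. Math. Statist. **25** (1954) 573.

[14] D. Ruelle, *Statistical Mechanics: Rigorous Results* (Benjamin, 1969).

[15] D. Brydges and P. Federbush, J. Math. Phys. **19** (1978) 2064; see also T. Morais, A. Procacci and B. Scoppola, arXiv:1407.0079.

[16] H. Komatsu, Proc. Japan Acad. Ser. A **55** (1979) 69.

[17] A. D. Sokal, J. Math. Phys. **21** (1980) 261.

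[18] R. Kotecký and D. Preiss, Commun. Math. Phys. **103** (1986) 491.
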